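\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\declaretheorem[name=Lemma,numberlike=thm]{lemma}
\declaretheorem[name=Proposition,numberlike=thm]{prop}
\declaretheorem[name=Definition,numberlike=thm]{defn}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Slin}{\Sigma_{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Softmax}{Softmax}

\title{Shaped Attention by Conditioning:\\ A Short Proof of the Neural Covariance SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
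The covariance between token representations is a standard diagnostic for the stability of deep attention models. Noci et al.\ showed that, for shaped attention with skip connections, it converges to the solution of a stochastic differential equation (SDE) as depth and width grow proportionally. Their proof uses eight moment lemmas and an imported convergence theorem. We give a short, self-contained proof. Given the attention matrix, a layer is a noncentral Wishart update, and its fluctuations are an explicit function of its input covariance and its mean. One Taylor expansion of that mean then yields both coefficients of the SDE, with no fourth moments of the attention matrix to compute. We also prove the passage to the limit directly. The result holds for every key dimension, every stopping radius and every initial covariance, singular or not.
\end{abstract}

\section{Introduction}

Transformers \cite{vaswani} become harder to train as they become deeper. One cause is visible at initialization: repeated Softmax attention aligns the representations of different tokens, and their covariance matrix degenerates \cite{dong}. The proportional limit, in which depth $d$ and width $n$ diverge with $d/n\to T$, is well suited to this problem because it retains the fluctuations that accumulate across layers \cite{haninnica}. In this limit, Li, Nica and Roy \cite{lnr} described the covariance of a multi-layer perceptron with shaped activations by an SDE.

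Noci et al.\ \cite{noci} carried this theory over to attention. They introduced \emph{shaped attention}, and their main result \cite[Theorem 4.2]{noci} is its covariance SDE. Their proof, the only earlier one we know of, splits the covariance update into terms linear and quadratic in the value weights. It computes the two-point and four-point moments of the attention matrix, combines them with the moments of the weights in sums over as many as ten indices \cite[Lemmas C.1--C.8]{noci}, and then invokes a convergence theorem from \cite{lnr}.

Most of this work disappears if the update is not split. Once the attention matrix $A$ is fixed, the skip connection is just the mean of a Gaussian vector. The first two moments of the next covariance then depend on $A$ only through the matrix $M=\lambda^2V+\gamma^2AVA^\top$, where $V$ is the current covariance and $\lambda,\gamma$ are the branch weights. We make three contributions:
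\begin{enumerate}[leftmargin=2em,itemsep=0em]
\item We treat the value weights and the skip connection together by one exact identity, obtained by completing a square (Lemma~\ref{lem:layer}).
\item We read off the drift and the diffusion from a single expansion of $M$, and so prove the theorem of \cite{noci} without using any of its lemmas (Theorem~\ref{thm:main}).
\item We replace the imported convergence theorem by a direct argument, which also shows that the limit is unique and has constant rank (Proposition~\ref{prop:limit}).
\end{enumerate}
Section~\ref{sec:background} fixes the model and credits the tools. Section~\ref{sec:warmup} treats a layer with frozen attention, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:discussion} compares the two proofs. Complete proofs are in the Appendix, where everything specific to the network is in the short Sections~\ref{app:layer} and~\ref{app:attention}.

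\section{Background}
\label{sec:background}

\paragraph{Setup.}
Fix the number of tokens $m$, a constant $\tau_0>0$, and $\lambda,\gamma\in[0,1]$ with $\lambda^2+\gamma^2=1$. The network of \cite{noci} has layers $X_\ell\in\mathbb{R}^{m\times n}$ given by
\begin{equation}
\label{eq:model}
\begin{gathered}
X_{\ell+1}=\lambda X_\ell+\frac{\gamma}{\sqrt n}A_\ell X_\ell W^V_\ell,\qquad
Y_\ell=\frac1n X_\ell W^Q_\ell W^{K,\top}_\ell X_\ell^\top,\\
A_\ell=I+\Softmax(Y_\ell/\tau)-\frac1m\mathbf 1\mathbf 1^\top,\qquad \tau=\tau_0\sqrt{nn_k}.
\end{gathered}
\end{equation}
The Softmax acts on rows. All entries of $W^V_\ell\in\mathbb{R}^{n\times n}$ and $W^Q_\ell,W^K_\ell\in\mathbb{R}^{n\times n_k}$ are independent $\N(0,1)$ variables. The key dimension $n_k\ge1$ may depend on $n$ in any way. We run the recursion for all $\ell\geq0$, so the depth only sets the time horizon.

\paragraph{Neural Covariance.}
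The covariance $V_\ell=\frac1nX_\ell X_\ell^\top$ lies in the cone $\Sym_+$ of positive semidefinite matrices, inside the space $\Sym$ of symmetric $m\times m$ matrices. We use the upper triangular entries as coordinates on $\Sym$, and write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm. If $\Gamma$ is the covariance matrix of a random $Z\in\Sym$, we put $\Gamma[\Theta]=\Var\langle\Theta,Z\rangle$ for $\Theta\in\Sym$. This quadratic form determines $\Gamma$ and has the same rank.

When discussing one layer, we fix its input $X$, drop the index $\ell$, and call the outputs $X'$ and $V'$. We write $Z=O(n^{-a})$ if each moment of $n^aZ$ is bounded uniformly in $n$, in $n_k$, and over $V$ in bounded sets. The letter $K$ denotes a constant that may change from line to line.

\paragraph{Gaussian Quadratic Forms.}
We use two classical facts. First, for $z\sim\N(\mu,G)$ and $\Theta\in\Sym$,
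\begin{equation}
\label{eq:quad}
\Var(z^\top\Theta z)=2\tr(\Theta G\Theta G)+4\mu^\top\Theta G\Theta\mu .
\end{equation}
In particular, the covariance $\Slin(V)=[V^{\alpha\delta}V^{\beta\omega}+V^{\alpha\omega}V^{\beta\delta}]_{\alpha\le\beta,\delta\le\omega}$ of $zz^\top$ for $z\sim\N(0,V)$ satisfies
\begin{equation}
\label{eq:lin}
\Slin(V)[\Theta]=2\tr(\Theta V\Theta V)=2\,|V^{1/2}\Theta V^{1/2}|^2 .
\end{equation}
Second, a polynomial $f$ of degree at most two in any number of independent standard Gaussians satisfies
\begin{equation}
\label{eq:hyper}
\|f\|_{L^p}\le K_p\|f\|_{L^2}\qquad(2\le p<\infty),
\end{equation}
where $K_p$ depends only on $p$ \cite[Chapter 5]{janson}.

\paragraph{Wishart Updates and Their Limits.}
Conditional Gaussianity of a layer is the starting point of \cite{lnr}. For linear networks with nonsingular input covariance, Li, de Dios Pont, Nica and Roy \cite{gdbm} derive the SDE in matrix form from a central Wishart update. They credit that form to T.~Jiang; see also \cite{haninjiang}. Our Lemma~\ref{lem:layer} is a rearrangement of the classical covariance formula for a noncentral Wishart matrix \cite{magnus}. The Softmax expansion and the moments $S_1,S_2$ below come from \cite{noci}, and we rederive them. To pass to the limit we use the martingale method of Stroock and Varadhan \cite{sv}, together with a regularized version of McKean's argument, which was applied to the log-determinant of matrix diffusions in \cite{bru,mps}.

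\section{Warm-Up: a Layer with Frozen Attention}
\label{sec:warmup}

The attention matrix is independent of the value weights, so we can average over the latter first.

\begin{restatable}[One Layer]{lemma}{onelayer}
\label{lem:layer}
Let $M=\lambda^2V+\gamma^2AVA^\top$. For every width $n$,
\[
\E[V'\mid A]=M,\qquad n\Cov(V'\mid A)=\Slin(M)-\lambda^4\,\Slin(V).
\]
\end{restatable}

For a linear residual network we have $A=I$ and $M=V$, and the second expression is $(1-\lambda^4)\Slin(V)$. This explains the factor $\gamma^2(2-\gamma^2)=1-\lambda^4$ in the theorem below. For random $A$, the laws of total expectation and total covariance give
\begin{equation}
\label{eq:total}
\E V'=\E M,\qquad n\Cov(V')=\E\,\Slin(M)-\lambda^4\,\Slin(V)+n\Cov(M).
\end{equation}
It therefore suffices to expand $M$ around $V$.

\section{Neural Covariance SDE for Shaped Attention}
\label{sec:main}

\subsection{Main Result}

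The drift is cubic in $V$, so convergence is stated up to exit times. Fix any norm $\|\cdot\|$ on $\Sym$, and let $T_r(w)=\inf\{t\ge0:\|w_t\|\ge r\}$ for a path $w$. As in \cite[Proposition A.2]{noci}, each process is stopped at its own exit time.\footnote{Writing $t>0$ in the infimum, as in \cite[Definition 4.1]{noci}, gives the same times. The interpolated chain is constant on $[0,1/n)$, and the limit is covered by the last step of Appendix~\ref{app:limit}.}

\begin{defn}[Local Convergence]
Let $V^{(n)}_t=V_{\lfloor tn\rfloor}$. The chains converge locally to a process $V$ if, for all $r,T>0$, the process $V^{(n)}$ stopped at $T_r(V^{(n)})$ converges weakly to $V$ stopped at $T_r(V)$, in the Skorohod topology on $[0,T]$.
\end{defn}

Let $P=I-\frac1m\mathbf 1\mathbf 1^\top$, and let $C=PVP$ be the covariance of the centered tokens. Define
\begin{equation}
\label{eq:S}
S_1^{\alpha\delta,\beta\omega}=V^{\alpha\beta}C^{\delta\omega},\qquad
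S_2^{\alpha\delta}=V^{\alpha\alpha}\Big(C^{\delta\delta}-\frac1m\tr C\Big).
\end{equation}
These are the quantities of \cite{noci}: in the notation used there, $C^{\delta\omega}=V^{\delta\omega}-V^{\delta\bar x}-V^{\omega\bar x}+V^{\bar x\bar x}$ and $\frac1m\tr C=\bar V-V^{\bar x\bar x}$.

\begin{restatable}[Noci et al.]{thm}{mainthm}
\label{thm:main}
Suppose that the inputs of the network \eqref{eq:model} satisfy $\frac1nX_0X_0^\top\to V_0\in\Sym_+$. Then the covariance converges locally to the solution, started at $V_0$, of
\[
dV_t=b(V_t)\,dt+\Sigma(V_t)^{1/2}\,dB_t ,
\]
where $B$ is a standard Brownian motion in $\mathbb{R}^{m(m+1)/2}$ and
\begin{align*}
b(V)^{\alpha\beta}&=\frac{\gamma^2}{\tau_0^2}\bigg[\frac1{m^2}\sum_{\nu,\kappa}V^{\nu\kappa}S_1^{\alpha\nu,\beta\kappa}
+\frac1{2m}\sum_\nu\big(V^{\beta\nu}S_2^{\alpha\nu}+V^{\alpha\nu}S_2^{\beta\nu}\big)\bigg],\\
\Sigma(V)&=\gamma^2(2-\gamma^2)\,\Slin(V)+\gamma^4\tau_0^{-2}\mathcal A,\\
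\mathcal A^{\alpha\beta,\delta\omega}&=\frac1{m^2}\sum_{\nu,\kappa}\Big(V^{\alpha\kappa}V^{\delta\nu}S_1^{\beta\kappa,\omega\nu}+V^{\alpha\kappa}V^{\omega\nu}S_1^{\beta\kappa,\delta\nu}\\
&\hspace{6em}+V^{\beta\nu}V^{\delta\kappa}S_1^{\alpha\nu,\omega\kappa}+V^{\beta\nu}V^{\omega\kappa}S_1^{\alpha\nu,\delta\kappa}\Big).
\end{align*}
\end{restatable}

Each term comes from one order in the expansion of $M$. Through \eqref{eq:total}, order zero gives the multiple of $\Slin$, the covariance of the first-order term gives $\mathcal A$, and the mean of the second-order term gives $b$.

\subsection{On Uniqueness and the Rank of the Limit}

The convergence theorem quoted in \cite[Proposition A.2]{noci} assumes a locally Lipschitz diffusion coefficient. Although $\Sigma$ is a polynomial, its square root is not Lipschitz near singular matrices when $\gamma>0$. For example, at $V=\operatorname{diag}(1,s)$ the noise in $V^{12}$ has size of order $\sqrt s$ as $s\downarrow0$. Singular covariances occur as soon as two input rows coincide.

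We handle this by showing that the rank of $V_t$ stays constant. On matrices of a fixed rank the square root is locally Lipschitz, and uniqueness follows. In particular, the limiting covariance cannot lose rank at any finite time before explosion.

\section{Discussion}
\label{sec:discussion}

\paragraph{What Has Been Simplified.}
The original proof obtains the diffusion coefficient as a difference of two moments of order $n$. It must therefore expand products of four attention entries to order $1/n$ and track the cancellation. In \eqref{eq:total} there is no large term to cancel. The four-point moments \cite[Lemmas C.4--C.5]{noci} are not needed, and the moment computations for the linear and quadratic terms \cite[Lemmas C.6--C.8]{noci}, along with their orthogonality, are replaced by the single display in Appendix~\ref{app:layer}. The Softmax expansion and the second moment of the logits are common to both proofs.

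\paragraph{Scope.}
We have treated the attention theorem of \cite{noci}, and have not revisited its companion results on networks with shaped ReLU layers. Like the original statement, ours concerns initialization and leaves aside whether the SDE explodes.

\appendix

\section{Preliminaries: From One-Step Moments to an SDE}
\label{app:limit}

The following proposition takes the place of the convergence theorem imported in \cite{noci}. Its proof uses only textbook stochastic calculus \cite{ks}.

\begin{prop}
\label{prop:limit}
Let $b$, $\Sigma$ and $D$ be matrix-valued polynomials in $V$. Suppose that on each bounded subset of $\Sym_+$ there are constants $c,K>0$ with
\begin{equation}
\label{eq:structure}
b=DV+VD^\top,\qquad c\,\Slin(V)\preceq\Sigma(V)\preceq K\,\Slin(V).
\end{equation}
Consider Markov chains on $\Sym_+$, indexed by $n$, whose initial states converge to $V_0$ and whose increment $\Delta$ from the state $V$ satisfies
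\begin{equation}
\label{eq:moments}
n\,\E\Delta=b(V)+O(n^{-1/2}),\quad n\Cov(\Delta)=\Sigma(V)+O(n^{-1/2}),\quad \Delta=O(n^{-1/2}).
\end{equation}
Then $dV_t=b(V_t)\,dt+\Sigma(V_t)^{1/2}dB_t$ has a pathwise unique $\Sym_+$-valued solution from $V_0$ up to each $T_r$. This solution has constant rank, and the chains converge locally to it.
\end{prop}

\begin{proof}
Fix $r>0$ and a compactly supported Lipschitz function $\chi:\Sym\to[0,1]$ equal to $1$ on $\{\|V\|\le r+1\}$. Replace each increment $\Delta$ by $\chi(V)\Delta$, and replace the SDE by
\begin{equation}
\label{eq:damped}
dV_t=\chi(V_t)\big(b(V_t)\,dt+\Sigma(V_t)^{1/2}\,dB_t\big).
\end{equation}
Nothing changes up to and including the exit time at radius $r$, and all bounds become uniform in $V$. The new chains stay in $\Sym_+$ by convexity. We set the coefficients of \eqref{eq:damped} to zero off $\Sym_+$, so its solutions cannot leave this closed set either.

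\paragraph{Rank.}
For $\eta>0$ let $\phi_\eta(V)=\log\det(V+\eta I)$ and $R=(V+\eta I)^{-1}$. The gradient of $\phi_\eta$ is $R$. Its Hessian is the form $Z\mapsto-|R^{1/2}ZR^{1/2}|^2=-\sum_i\langle R^{1/2}E_iR^{1/2},Z\rangle^2$, where $(E_i)$ is an orthonormal basis of $\Sym$. Along any solution of \eqref{eq:damped}, It\^o's formula gives
\[
d\phi_\eta(V_t)=\Big(2\chi\tr(DVR)-\frac{\chi^2}2\sum_i\Sigma[R^{1/2}E_iR^{1/2}]\Big)dt+dN_t,
\]
where $N$ is a local martingale with $d[N]_t=\chi^2\,\Sigma[R]\,dt$. The matrices $VR$ and $V^{1/2}R^{1/2}$ have operator norm at most one. By \eqref{eq:lin} and \eqref{eq:structure}, both the drift and $d[N]_t/dt$ are therefore bounded uniformly in $\eta$. Doob's inequality gives
\[
\E\sup_{t\le T}|\phi_\eta(V_t)-\phi_\eta(V_0)|\le K_T .
\]
Divide by $|\log\eta|$ and let $\eta\downarrow0$. Since $\phi_\eta(V)/\log\eta\to m-\rank V$, Fatou's lemma shows that almost surely $\rank V_t=\rank V_0$ for all $t$.

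\paragraph{Uniqueness.}
If $V$ has rank $\rho$, then $\Sigma(V)$ has rank $\rho(\rho+1)/2$, by \eqref{eq:lin} and \eqref{eq:structure}. So $\Sigma(V_t)$ is a continuous path of constant rank, and its nonzero eigenvalues stay away from zero on compact time intervals. For symmetric $S,\tilde S$ with eigenvalues $s_i,\tilde s_j\in\{0\}\cup[\eta,\infty)$ and orthonormal eigenvectors $u_i,\tilde u_j$,
\[
|S^{1/2}-\tilde S^{1/2}|^2=\sum_{i,j}\big(\sqrt{s_i}-\sqrt{\tilde s_j}\big)^2(u_i^\top\tilde u_j)^2
\le\frac1\eta\sum_{i,j}(s_i-\tilde s_j)^2(u_i^\top\tilde u_j)^2=\frac1\eta|S-\tilde S|^2 .
\]
Take two solutions with the same $V_0$ and $B$. Stop them when a nonzero eigenvalue of $\Sigma$ along either one is at most $\eta$. Until then the coefficients are Lipschitz, so the solutions agree by Gronwall's inequality. Letting $\eta\downarrow0$ proves pathwise uniqueness, which implies uniqueness in law by the Yamada--Watanabe theorem \cite[Section 5.3]{ks}. The arguments so far apply equally to solutions defined only up to $T_r$.

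\paragraph{Convergence.}
Let $U^{(n)}$ be the linear interpolation of the chain with time step $1/n$. Split each increment into its conditional mean, of size $O(n^{-1})$, and a martingale difference $\xi_\ell=O(n^{-1/2})$. Burkholder's inequality, in the form $\|\sum\xi_\ell\|_{L^4}^2\le K\sum\|\xi_\ell\|_{L^4}^2$, gives
\[
\E|U^{(n)}_t-U^{(n)}_s|^4\le K_T|t-s|^2\qquad(s,t\le T).
\]
So the laws of $U^{(n)}$ are tight in $C([0,\infty),\Sym_+)$ by Kolmogorov's criterion. Let $\mathcal L$ be the generator of \eqref{eq:damped}. For $f\in C_c^\infty(\Sym)$, Taylor's formula and \eqref{eq:moments} give
\[
\E f\big(V+\chi(V)\Delta\big)-f(V)=n^{-1}\mathcal Lf(V)+O(n^{-3/2})
\]
uniformly on $\Sym_+$, where $\mathcal Lf$ is bounded and continuous. The errors over $nT$ steps sum to $O(n^{-1/2})$, so $f(V_t)-\int_0^t\mathcal Lf(V_s)\,ds$ is a martingale under every limit law. Any law with this property is that of a weak solution of \eqref{eq:damped} \cite[Section 5.4]{ks}. Hence a solution exists, and by uniqueness the whole sequence converges to it. By Skorohod's representation theorem we may assume that $U^{(n)}$, and therefore $V^{(n)}$, converges to $V$ almost surely, uniformly on compact time intervals.

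\paragraph{Stopping.}
Write $T_r=T_r(V)$. We claim that almost surely $T_r=\inf\{t:\|V_t\|>r\}$. Only the case $T_r<\infty$, $\|V_{T_r}\|=r$ needs proof. Condition on the past at time $T_r$, and choose $\Theta\in\Sym$ with $\langle\Theta,\cdot\rangle\le\|\cdot\|$ and $\langle\Theta,V_{T_r}\rangle=r$. The matrix $V_{T_r}^{1/2}\Theta V_{T_r}^{1/2}$ has trace $r\neq0$, so $a=\Sigma(V_{T_r})[\Theta]$ is positive by \eqref{eq:lin} and \eqref{eq:structure}. Thus $\langle\Theta,V_{T_r+s}\rangle-r$ is the sum of a drift of size at most $Ks$ and a Brownian motion $\beta$ run on a clock asymptotic to $as$ as $s\downarrow0$. Since $\limsup_{u\downarrow0}\beta_u/\sqrt u=\infty$, this sum is positive at arbitrarily small $s$, which proves the claim.

If $t<T_r$, then $\sup_{s\le t}\|V_s\|<r$, so $T_r(V^{(n)})\ge t$ for large $n$. If $\|V_t\|>r$, then $T_r(V^{(n)})\le t$ for large $n$. By the claim, $T_r(V^{(n)})\to T_r$ in $[0,\infty]$. As $V$ is continuous, the stopped paths converge uniformly on $[0,T]$, and hence in the Skorohod topology.
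\end{proof}

\section{Moments of a Layer with Frozen Attention}
\label{app:layer}

\onelayer*

\begin{proof}
Let $x_j$ and $z_j$ be the columns of $X$ and $X'$, and put $G=\gamma^2AVA^\top$. Given $A$, the $z_j$ are independent with laws $\N(\lambda x_j,G)$. Since $V'=\frac1n\sum_jz_jz_j^\top$ and $V=\frac1n\sum_jx_jx_j^\top$, the conditional mean of $V'$ is $\lambda^2V+G=M$. Averaging \eqref{eq:quad} over $j$ and completing the square,
\begin{align*}
n\Var\big(\langle\Theta,V'\rangle\mid A\big)&=2\tr(\Theta G\Theta G)+4\lambda^2\tr(\Theta G\Theta V)\\
&=2\tr(\Theta M\Theta M)-2\lambda^4\tr(\Theta V\Theta V).
\end{align*}
By \eqref{eq:lin}, this is the second identity.
\end{proof}

\section{SDE for Shaped Attention}
\label{app:attention}

\mainthm*

\begin{proof}
If $\gamma=0$, the chain and the solution are constant. So let $\gamma>0$, and take $n\ge m$. Two inputs with the same covariance have the form $X$ and $XU$ with $U$ orthogonal. The weights $(U^\top W^Q,U^\top W^K,U^\top W^VU)$ have the original law and send $XU$ to $X'U$. Hence $V_\ell$ is a Markov chain on $\Sym_+$. We check the hypotheses of Proposition~\ref{prop:limit} for $\Delta=V'-V$.

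\paragraph{Expansion.}
The columns $q_i$ of $XW^Q/\sqrt n$ and $k_i$ of $PXW^K/\sqrt n$ are independent, with laws $\N(0,V)$ and $\N(0,C)$. The centered logits
\[
F=n_k^{-1/2}\,YP=n_k^{-1/2}\sum_{i=1}^{n_k}q_ik_i^\top
\]
therefore have mean zero and the same second moments as the single product $q_1k_1^\top$. In particular $F=O(1)$ by \eqref{eq:hyper}. Let $H=(F\circ F)P$, where $\circ$ is the entrywise product. Comparing with \eqref{eq:S},
\begin{equation}
\label{eq:F}
\E F^{\alpha\delta}F^{\beta\omega}=V^{\alpha\beta}C^{\delta\omega}=S_1^{\alpha\delta,\beta\omega},\qquad \E H=S_2 .
\end{equation}

The Softmax ignores constants added to a row, so $\Softmax(Y/\tau)=\Softmax(\varepsilon F)$ with $\varepsilon=1/(\tau_0\sqrt n)$. Each row $f$ of $F$ sums to zero, so its normalizer $\sum_\nu e^{\varepsilon f_\nu}$ equals $m+\frac12\varepsilon^2|f|^2$ to second order. Dividing,
\[
A=I+\frac\varepsilon mF+\frac{\varepsilon^2}{2m}H+O(n^{-3/2}).
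\]
The remainder is at most $K\varepsilon^3|F|^3$, because the derivatives of the Softmax are polynomials in its entries and hence bounded. Substituting into $M=V+\gamma^2(AVA^\top-V)$ gives
\begin{equation}
\label{eq:M}
M=V+\gamma^2\varepsilon\,\underbrace{\frac{FV+VF^\top}{m}}_{M_1}
+\gamma^2\varepsilon^2\underbrace{\bigg(\frac{FVF^\top}{m^2}+\frac{HV+VH^\top}{2m}\bigg)}_{M_2}+O(n^{-3/2}).
\end{equation}

\paragraph{Drift.}
We have $\E M_1=0$, and by \eqref{eq:F} the bracket in the definition of $b(V)^{\alpha\beta}$ is $\E M_2^{\alpha\beta}$. So \eqref{eq:total} and \eqref{eq:M} give $n\,\E\Delta=b(V)+O(n^{-1/2})$.

\paragraph{Covariance.}
Since $M_1^{\alpha\beta}=\frac1m\sum_\nu(V^{\beta\nu}F^{\alpha\nu}+V^{\alpha\nu}F^{\beta\nu})$, the four terms of $\E M_1^{\alpha\beta}M_1^{\delta\omega}$ are, by \eqref{eq:F}, the four terms of $\mathcal A^{\alpha\beta,\delta\omega}$. That is, $\mathcal A=\Cov(M_1)$. So \eqref{eq:total} and \eqref{eq:M} give
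\[
n\Cov(\Delta)=(1-\lambda^4)\,\Slin(V)+\gamma^4\tau_0^{-2}\mathcal A+O(n^{-1/2})=\Sigma(V)+O(n^{-1/2}).
\]

\paragraph{Remaining Hypotheses.}
The entries of $A$ are bounded by $2$. Given $A$, the entries of $V'-M$ are thus centered quadratic polynomials in $W^V$ with variance at most $K/n$, by Lemma~\ref{lem:layer}. Then \eqref{eq:hyper} and \eqref{eq:M} give $\Delta=(V'-M)+(M-V)=O(n^{-1/2})$, which completes \eqref{eq:moments}.

By \eqref{eq:F} we have $\E FVF^\top=\tr(CV)V$, so
\[
b=DV+VD^\top\quad\text{with}\quad D=\frac{\gamma^2}{2\tau_0^2}\Big(\frac{\tr(CV)}{m^2}I+\frac{S_2}m\Big).
\]
Finally, replacing $F$ by $q_1k_1^\top$ in $\mathcal A[\Theta]=\Var\langle\Theta,M_1\rangle$,
\[
0\le\mathcal A[\Theta]=\frac4{m^2}\,\E(k_1^\top V\Theta q_1)^2=\frac4{m^2}\big|C^{1/2}V^{1/2}\cdot V^{1/2}\Theta V^{1/2}\big|^2\le\frac{2\tr(CV)}{m^2}\,\Slin(V)[\Theta].
\]
Hence \eqref{eq:structure} holds with $c=\gamma^2(2-\gamma^2)$, and Proposition~\ref{prop:limit} proves the theorem.
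\end{proof}

\end{document}
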